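# ON DENOMINATORS OF STRICTLY POSITIVE PERFECTLY MARKOVIAN DISTRIBUTIONS FOR CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

Every chain graph (CG) has a strictly positive distribution that satisfies exactly the independency statements represented in the graph, and the variables can be taken binary. We ask how many observations a contingency table with such relative frequencies must contain. This number is the least common denominator $D$ of the probabilities.

There are CGs on $n$ nodes, whose underlying graphs are trees of maximum degree three, for which every such binary table has $D\ge 2^{2^{cn}}$. This is optimal up to the constant $c>0$. For undirected graphs and directed acyclic graphs, binary tables with $D\le 2^{O(n^3)}$ exist. For every fixed bound $q$ on the number of values of a variable, some CGs still require $\log D\ge n^{c_q\log n}$. If the domains may grow, $\log D\le n^{O(1)}$ is attainable for every CG. The lower bounds assume strict positivity. They rest on the strong Tits alternative, on unit equations and on determinant estimates.

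*Key words and phrases.* Chain graph, conditional independence, strong completeness, contingency table, common denominator, free subgroup.

## 1. Introduction

A graphical criterion for conditional independence is *strongly complete* if every graph has a *perfectly Markovian* distribution, one that satisfies the represented statements and no others. Geiger and Pearl [11] obtained such distributions for undirected graphs (UGs) by multiplying together one witness for each dependency. This makes the domains of the variables very large. Meek [16] showed that for directed acyclic graphs (DAGs) the domains can be prescribed.

Studený and Bouckaert [19] proved strong completeness for chain graphs (CGs), in the class of strictly positive distributions, again by a product construction. They remarked on the size of its domains and conjectured that two values per variable suffice. They also asked whether their parametrization extends from special subgraphs to all CGs. On those subgraphs it gives a product of two-variable potentials on the moral graph ([19], Lemma 5.7). Peña [17] proved the conjecture by showing that almost all parameter values give a perfectly Markovian distribution on any prescribed nontrivial domains.

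These results settle the number of cells of a perfectly Markovian table. They leave open the number of *observations* in it, which is also the size of the smallest uniform probability space that carries the variables. Sizes of this kind have been studied for prescribed probabilities of events [14] and for exact models of functional dependencies [1]. Matúš [15] conjectured that every discrete independency model has a rational representation; see [2]. For CGs we know of no earlier lower bound beyond singly exponential size.

This paper shows that CGs differ sharply from UGs and DAGs in this respect. Consider strictly positive perfectly Markovian tables for graphs on $n$ nodes. For binary variables, $2^{O(n^3)}$ observations suffice for every UG and DAG, whereas the worst case for CGs is $2^{2^{\Theta(n)}}$. No fixed bound on the domains brings the worst case for CGs down to $2^{n^{O(1)}}$. Unrestricted domains do. Thus the construction of [19] can be improved to bounded domains or to singly exponential size, but not to both.

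Section 2 fixes the terminology and states the results that we use. Sections 3 and 4 give the lower bounds for binary and for bounded domains. Section 5 gives the upper bounds. The Appendix (Section 6) proves three lemmas needed in Section 4. The theorems are collected in the Conclusions (Section 7).

## 2. Preliminaries

CONVENTION. The symbol $\log$ denotes the binary logarithm and $\ln$ the natural one. Products and logarithms of vectors are taken coordinatewise. A positive vector is *normalized* if its first coordinate is 1.

### 2.1. Chain graphs

We use the terminology and the Markov property of [19]. All variables have finite domains. A distribution is *Markovian* for $G$ if it satisfies every triplet represented in $G$, and *perfectly Markovian* if it satisfies no other triplet. For a distribution $P$ with rational values, $D(P)$ is the least positive integer such that $D(P)\cdot P$ is integer-valued.

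We need three facts.

**(F1)** ([9], Theorem 4.1, with the Hammersley–Clifford theorem.) A strictly positive $P$ is Markovian for $G$ iff $P=\prod_C P_{C|\mathrm{pa}(C)}$, where $C$ runs over the connectivity components, and each $P_{C|\mathrm{pa}(C)}$ is a product of positive potentials on complete sets of the moral graph of $G_{C\cup\mathrm{pa}(C)}$.

**(F2)** ([19], Subsection 4.2.) A triplet $\langle X,Y|Z\rangle$ is not represented in $G$ iff some route from $X$ to $Y$ is *superactive*. This means that a section of the route meets $Z$ iff it is a head-to-head section. In particular, perfectness of a Markovian distribution can be tested on triplets $\langle a,b|Z\rangle$ with single nodes $a,b$.

The *elementary potential* with parameter $\theta\in(0,1)$ equals $\theta$ if its two binary arguments agree, and $1-\theta$ otherwise. Suppose that such potentials are placed on the lines in a component $C$ and on the arrows into $C$. Their product, divided by its sum over the configurations of $C$, defines $P_{C|\mathrm{pa}(C)}$. We call this sum a *normalizer*.

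**(F3)** ([19], Summary 5.1 and Lemma 5.9.) If $\langle a,b|Z\rangle$ is not represented in $G$, then $G$ has a subgraph $H$ on the same nodes with the following properties. Each component of $H$ is a tree entered by at most two arrows. Elementary potentials on $H$ with all parameters different from $1/2$ give a distribution that violates $\langle a,b|Z\rangle$.

### 2.2. Trees with sources

Our examples consist of one undirected tree and several *sources*. A source has exactly one edge, an arrow into the tree, and different sources have different children. By (F1), a strictly positive Markovian distribution makes the sources mutually independent. Given a configuration $\mathbf a$ of the sources, the distribution of the tree is proportional to a product of positive potentials, one for each line and each arrow.

LEMMA 2.1. *Let $P$ be such a distribution with rational values, and let there be $t$ sources with at most $q$ values each. There is a positive integer $L\le D(P)^{qt}$ such that $L\cdot P(v=s\mid\mathbf a)$ is an integer for every node $v$ of the tree, every value $s$ and every $\mathbf a$.*

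PROOF. Put $D=D(P)$ and write the marginal of the $i$th source as $n_i(\cdot)/D$. Then
$$P(v=s\mid \mathbf a)=\frac{D^{t}\,P(v=s,\mathbf a)}{\prod_i n_i(a_i)},$$
and the numerator is an integer. Take $L=\prod_i\prod_x n_i(x)$. $\square$

### 2.3. Algebraic tools

Section 3 uses (T1), and Section 4 uses (T2)–(T4).

**(T1)** (Strong Tits alternative; [4], Theorem 1.1, and [5].) There is an absolute constant $\ell$ with the following property. If a finite symmetric set $F\subset GL_2(\mathbb R)$ contains the identity and generates a group that is not virtually solvable, then two products of at most $\ell$ elements of $F$ freely generate a free group.

**(T2)** ([8], Theorem 1.1.) Let $\Gamma$ be a subgroup of $(\mathbb C^*)^t$ of finite rank $\rho$, and let $\alpha_1,\dots,\alpha_t\in\mathbb C^*$. The equation $\sum_i\alpha_ix_i=1$ has at most $\exp((6t)^{3t}(\rho+1))$ solutions $x\in\Gamma$ for which no nonempty subsum vanishes.

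**(T3)** ([18].) An invertible regular function on a product of two irreducible complex varieties is a product of functions on the two factors.

**(T4)** (Bézout's inequality; [10], Section 8.4.) A linear section of an irreducible projective variety of degree $\delta$ has at most $\delta$ irreducible components. The Segre variety $\mathbb P^q\times\mathbb P^R$ has degree $\binom{q+R}{q}$.

## 3. Binary distributions

### 3.1. Outline of the method

The *comb* $G_m$ has $2m$ nodes. Its lines form a path $b_1 - b_2-\cdots-b_m$, and its arrows are $a_i\to b_i$ for $i=1,\dots,m$.

Given the sources, the odds of a middle node form a product $xy$, where $x$ depends on the left sources and $y$ on the right ones. We first show that $x$ and $y$ each take exponentially many values. This is easy for generic potentials. We need it for *all* nondegenerate potentials, including those chosen to produce coincidences, and (T1) provides this uniformity. We then show that so many numbers $1/(1+xy)$ cannot have a small common denominator.

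### 3.2. The number of conditional odds

A real Möbius map is *hyperbolic* if it is conjugate to $x\mapsto\lambda x$ with $\lambda>0$, $\lambda\neq1$. The next lemma applies the standard argument for non-amenability of free groups; compare [4], Corollary 1.6.

LEMMA 3.1. *There is an absolute $\varepsilon>0$ such that, for any hyperbolic maps $g,h$ without a common fixed point and any finite $S\subset\mathbb R\cup\{\infty\}$,*
$$\max\{|gS\setminus S|,\ |hS\setminus S|\}\ge\varepsilon|S|.$$

PROOF. Denote the maximum by $\delta$, and represent $g,h$ by matrices. Their four fixed points are distinct, so high powers of $g$ and $h$ generate a free group of rank two by the ping-pong lemma. By (T1), two words $u,v$ of length at most $\ell$ in $g^{\pm1},h^{\pm1}$ freely generate a free group $\Phi$. We have $|g^{-1}S\setminus S|=|gS\setminus S|$, and likewise for $h$. The triangle inequality therefore gives $|uS\setminus S|\le\ell\delta$ and $|vS\setminus S|\le\ell\delta$.

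The stabilizer in $\Phi$ of a point is conjugate to a group of triangular matrices. It is thus both solvable and free, hence trivial or infinite cyclic. On each orbit of $\Phi$, draw an edge from $x$ to $ux$ and an edge from $x$ to $vx$ for every $x$, keeping loops and multiple edges. The fundamental group of this graph is the stabilizer. So the graph has at most one cycle, and every finite set of its vertices spans at most as many edges as it has elements. Summing over the orbits gives
$$(|S|-|uS\setminus S|)+(|S|-|vS\setminus S|)\le|S|.$$
Hence $|S|\le2\ell\delta$, and we take $\varepsilon=1/(2\ell)$. $\square$

LEMMA 3.2. *Let $m\ge2$ and $j=\lfloor m/2\rfloor$. Let $P$ be a strictly positive binary distribution, Markovian for $G_m$, in which any two adjacent nodes are marginally dependent. Then*
$$P(b_j=0\mid\mathbf a)=\frac1{1+x(a_1,\dots,a_j)\,y(a_{j+1},\dots,a_m)},$$
*where $x$ and $y$ are positive functions, each with at least $(1+\varepsilon)^{m/4-2}$ distinct values.*

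PROOF. Factors that depend only on $a_i$ cancel in the conditional distribution. Factors that depend only on $b_i$ can be moved to a line. Thus
$$P(\mathbf b\mid\mathbf a)\ \propto\ \prod_{i=1}^m\lambda_i^{a_ib_i}\prod_{i=1}^{m-1}\psi_i(b_i,b_{i+1}),$$
with positive numbers $\lambda_i$ and positive $2\times2$ matrices $\psi_i$. If $\lambda_i=1$, then $a_i$ is independent of $b_i$. If $\det\psi_i=0$, then $\psi_i$ factorizes and $b_i$ is independent of $b_{i+1}$. Both cases are excluded. In particular,
$$f_i(x)=\frac{\psi_i(0,1)+\psi_i(1,1)x}{\psi_i(0,0)+\psi_i(1,0)x}$$
is an invertible Möbius map.

Summing out $b_1,b_2,\dots$ in turn gives the recursion familiar from Ising chains in a random field [6]:
$$x_1=\lambda_1^{a_1},\qquad x_{i+1}=\lambda_{i+1}^{a_{i+1}}f_i(x_i).$$
Here $x_i$ is the contribution of the nodes with indices at most $i$ to the odds of $b_i$. Its set of values $X_i$ satisfies
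$$X_{i+1}=f_i(X_i)\cup\lambda_{i+1}f_i(X_i).\tag{3.1}$$

Fix $2\le i\le m-1$ and put
$$S=f_i(X_i),\qquad g(x)=f_i\big(\lambda_if_i^{-1}(x)\big),\qquad h(x)=\lambda_{i+1}x.$$
The fixed points of $h$ are $0$ and $\infty$. Those of $g$ are $f_i(0)$ and $f_i(\infty)$, which lie in $(0,\infty)$ by strict positivity. So Lemma 3.1 applies.

By (3.1), $|hS\setminus S|=|X_{i+1}|-|X_i|$. Moreover, $X_i\cap\lambda_iX_i$ contains $\lambda_if_{i-1}(X_{i-1})$, so
$$|gS\setminus S|=|\lambda_iX_i\setminus X_i|\le|X_i|-|X_{i-1}|.$$
Adding the two estimates yields
$$|X_{i+1}|-|X_{i-1}|\ge\varepsilon|X_i|\ge\varepsilon|X_{i-1}|.$$
Hence $|X_i|\ge(1+\varepsilon)^{(i-2)/2}$ for all $i$.

Take $x=x_j$. The contribution $y$ of the remaining nodes is obtained by running the same recursion from $b_m$ down to $b_{j+1}$, with transposed matrices, and then applying one more invertible Möbius map. Both $j$ and $m-j$ are at least $(m-1)/2$, which gives the claim. $\square$

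### 3.3. A determinant estimate

We now compare an analytic upper bound for a determinant with its integrality, in the manner of [3].

LEMMA 3.3. *Let $X,Y$ be finite nonempty sets of positive numbers. Let $L$ be a positive integer such that $L/(1+xy)$ is an integer for all $x\in X$, $y\in Y$. Then*
$$\min\{|X|,|Y|\}\le2(1+\log L)^2.$$

PROOF. Every product $xy$ lies in $[1/L,L]$. So each of $X,Y$ is covered by at most $2\log L+1$ intervals of the form $[z,2z]$. Choose distinct $x_1,\dots,x_t\in X$ in one such interval and distinct $y_1,\dots,y_t\in Y$ in one such interval, with $t\ge\min\{|X|,|Y|\}/(2\log L+1)$. Cauchy's formula gives
$$\Delta:=\left|\det\Big(\frac1{1+x_iy_j}\Big)\right|
=\prod_i\frac1{1+x_iy_i}\ \prod_{i<j}\frac{|x_i-x_j|\,|y_i-y_j|}{(1+x_iy_j)(1+x_jy_i)}.$$
We have $|x_i-x_j|\le\sqrt{x_ix_j/2}$, and likewise for $y$. Since $1+z\ge2\sqrt z$, every factor in the last product is at most $1/8$. On the other hand, $L^t\Delta$ is a nonzero integer. Therefore
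$$L^{-t}\le\Delta\le8^{-t(t-1)/2},$$
and $t\le1+\frac23\log L$. $\square$

CONSEQUENCE 3.1. *There is an absolute $c>0$ such that the following holds for all sufficiently large $m$. If $P$ satisfies the assumptions of Lemma 3.2 and has rational values, then $\log D(P)\ge2^{cm}$.*

PROOF. Lemmas 2.1, 3.2 and 3.3 give
$$(1+\varepsilon)^{m/4-2}\le2\big(1+2m\log D(P)\big)^2.\qquad\square$$

## 4. Bounded domains

With more than two values, a line can transmit dependence through a singular matrix, and the preceding argument no longer applies. We use nodes of high degree instead.

The CG $T_m$ has lines $u_0 - u_j$ and $u_j - w_{jk}$ and arrows $a_{jk}\to w_{jk}$, for $1\le j,k\le m$. It has $2m^2+m+1$ nodes.

### 4.1. Auxiliary results

The following lemmas are proved in the Appendix. The first replaces Lemma 3.3.

LEMMA 4.1. *For every $q\ge2$ there is $c_1$ with the following property. Let $X_1,\dots,X_q$ be finite nonempty sets of normalized vectors in $\mathbb R^q$, and let $L\ge2$ be an integer. Suppose that $Lz_s/(z_1+\dots+z_q)$ is an integer for every $s$ and every $z\in X_1\cdots X_q$. Then $\min_i|X_i|\le(2\log L)^{c_1}$.*

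LEMMA 4.2. *Let $r\ge1$ be an integer. If a family of $t$ vectors in a vector space over $\mathbb Q$ has fewer than $(t/2r)^r$ distinct subset sums, then more than $t/2$ of its members lie in a subspace of dimension less than $r$.*

By a *$q$-quotient* we mean a function
$$F(\xi)=\frac{\sum_s\alpha_s\prod_ky_k(s,\xi_k)}{\sum_s\beta_s\prod_ky_k(s,\xi_k)},$$
where all $\alpha_s,\beta_s,y_k(s,\xi_k)$ are positive, and where $s$ and each $\xi_k$ take at most $q$ values. Fixing some variables gives another $q$-quotient. A variable is *sensitive* at a point if some change of that variable alone changes the value of $F$.

LEMMA 4.3. *Let $F$ be a $q$-quotient.*

*(a) If $F$ depends on $t$ variables, then at some point at least $q^{-q^2}t$ variables are sensitive.*

*(b) If $F$ is defined on $\{0,1\}^t$ and all variables are sensitive at $0$, then $F$ takes at least $t^{1/(2q)}-1$ values.*

*(c) If all $y_k(s,\xi_k)$ and all values of $F$ lie in a multiplicative group of positive numbers of rank at most $\rho$, then $F$ takes at most $c_2^{\rho+1}$ values, where $c_2$ depends only on $q$.*

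The use of unit equations to prove growth of sum and product sets is known; see Chang [7] and Harrison, Mudgal and Schmidt [12]. In part (c), strict positivity is what controls the degenerate solutions.

### 4.2. The lower bound

CONSEQUENCE 4.1. *For every $q\ge2$ there is $c>0$ such that the following holds for all sufficiently large $m$. If $P$ is strictly positive, rational and perfectly Markovian for $T_m$, and every variable has at most $q$ values, then $\log D(P)\ge m^{c\log m}$.*

PROOF. Perfectness forces every variable to have at least two values. Take $L$ from Lemma 2.1; necessarily $L\ge 2$. Put $K=(2\log L)^{c_1}$, where $c_1$ is valid in Lemma 4.1 for all dimensions $2,\dots,q$. Let $r=\lfloor\eta\log m\rfloor$, with a small $\eta=\eta(q)>0$ chosen below. Since $\log L\le qm^2\log D(P)$, it suffices to show that $K\ge m^{r/2}$.

Suppose not. For large $m$, Lemma 4.2 gives:

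$(*)$ If a family of at least $m^{3/4}$ vectors has at most $K$ subset sums, then more than half of its members lie in a subspace of dimension less than $r$ over $\mathbb Q$.

Summing out $w_{jk}$ leaves a positive vector $y_{jk}(\cdot,a_{jk})$, indexed by the values of $u_j$. Summing out $u_j$ then leaves a vector
$$\mu_j(\cdot)\ \propto\ \sum_s\psi_j(\cdot,s)\prod_ky_{jk}(s,a_{jk}),$$
where $\psi_j$ is the potential of the line $u_0 - u_j$. Normalize all these vectors. Then
$$P(u_0=\cdot\mid\mathbf a)\propto\prod_j\mu_j,\qquad
P(u_j=\cdot\mid\mathbf a)\propto\nu_j\prod_ky_{jk}(\cdot,a_{jk}),\tag{4.1}$$
where $\nu_j$ depends only on the sources in the other branches.

*Step 1. For each $j$, the differences between values of $\ln\mu_j$ span at least $2r$ dimensions over $\mathbb Q$.*

By perfectness, $u_0$ and $a_{jk}$ are dependent given the other sources. Hence $\mu_j$ depends on every $a_{jk}$, and some coordinate $F$ of $\mu_j$ depends on at least $m/q$ of them. This coordinate is a $q$-quotient. By Lemma 4.3(a), at some point at least $q^{-q^2-1}m$ variables are sensitive. For each of these, call its value at that point $0$, and call one value that changes $F$ by the name $1$. Fix the other sources of this branch at that point, and fix the sources of the other branches arbitrarily. Put
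$$v_k=\ln y_{jk}(\cdot,1)-\ln y_{jk}(\cdot,0).$$

Split the sensitive variables as evenly as possible into as many groups as $u_j$ has values. Apply Lemma 4.1 to the second formula in (4.1), absorbing the fixed factors into $X_1$. It shows that the vectors $v_k$ of one group have at most $K$ subset sums. By $(*)$, at least $m^{3/4}/2$ of them lie in a subspace of dimension less than $r$. Set all other sensitive variables to $0$.

On the resulting cube, $F/F(0)$ is a $q$-quotient with factors $\exp(\xi_kv_k(s))$. These factors generate a group of rank at most $qr$. If the claim of Step 1 fails, then the values of $F/F(0)$ generate a group of rank less than $2r$. Lemma 4.3(b) and (c) then give
$$(m^{3/4}/2)^{1/(2q)}-1\le c_2^{(q+2)r+1}.$$
We choose $\eta$ so small that this is false for large $m$.

*Step 2.* Split the branches as evenly as possible into as many groups as $u_0$ has values. By Lemma 4.1 and the first formula in (4.1), the product of the $\mu_j$ over one group takes at most $K$ values.

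Divide this group into blocks of $2r$ branches, and fix the sources in any branches left over. By Step 1, we can choose successively for each branch a difference $d_j$ of two values of $\ln\mu_j$, so that the vectors within each block are linearly independent over $\mathbb Q$. Different branches have disjoint sets of sources, so the $d_j$ have at most $K$ subset sums. But a subspace of dimension less than $r$ contains fewer than half of the vectors of each block. This contradicts $(*)$. $\square$

## 5. Upper bounds

### 5.1. Binary domains

Let $k(G)$ be the largest number of parents of a component with at least two nodes, and $0$ if there is no such component. Thus $k(G)=0$ for UGs and DAGs. The next proof is a quantitative form of the polynomial argument of [16, 17].

LEMMA 5.1. *Every CG $G$ on $n\ge2$ nodes has a strictly positive binary perfectly Markovian distribution $P$ with rational values and $\log D(P)=O(2^{k(G)}n^3)$.*

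PROOF. Put $k=k(G)$. On components with at least two nodes use elementary potentials. For a component $\{v\}$, take each probability $P(v=1\mid\mathbf x_{\mathrm{pa}(v)})$ as a separate parameter. By (F1), every parameter vector $\theta$ with entries in $(0,1)$ gives a strictly positive Markovian distribution $P_\theta$.

Let $\Pi(\theta)$ be the product of the normalizers of all components with at least two nodes, over all configurations of their parents. Then $0<\Pi(\theta)\le2^{2^kn}$. Each entry of $\Pi(\theta)P_\theta$ is a polynomial in $\theta$ with integer coefficients and degree at most $d=2^kn^2$.

The family contains all the distributions in (F3). Indeed, the parameter $1/2$ switches off an edge outside $H$, and the conditional distribution of a component of $G$ then splits over the components of $H$ that it contains. The tables of one-node components are unrestricted.

Consequently, for every unrepresented $\langle a,b|Z\rangle$ there is a configuration of $Z$ for which the $2\times2$ marginal table of $a,b$ in $\Pi P_\theta$ has a determinant that is a nonzero polynomial. The product of these polynomials has degree at most $2dn^22^n$. Put $M=2dn^22^n+2$. The product is then nonzero at some $\theta$ with entries in $\{1/M,\dots,(M-1)/M\}$, and $P_\theta$ is perfectly Markovian by (F2).

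The entries of $M^d\Pi(\theta)P_\theta$ are integers with sum $M^d\Pi(\theta)$. Therefore
$$\log D(P_\theta)\le d\log M+2^kn=O(2^kn^3).\qquad\square$$

### 5.2. Unrestricted domains

LEMMA 5.2. *Every CG $G$ on $n\ge2$ nodes has a strictly positive perfectly Markovian distribution $P$, on suitable finite domains, with rational values and $\log D(P)\le n^{O(1)}$.*

PROOF. We construct a larger CG $G'$. For every component $C$ of $G$ and every set $S$ of at most two arrows into $C$, take a copy $C^S$ of $G_C$, with nodes $v^S$. For each node $v$ of $G$, add a node $v^*$ with arrows $v^S\to v^*$ from all its copies. For each arrow $p\to v$ in $S$, add the arrow $p^*\to v^S$.

Follow a chain of components for $G$, and put the copies of each component before its starred nodes. This gives a chain for $G'$. The graph $G'$ has $O(n^5)$ nodes, and $k(G')\le2$. Lemma 5.1 provides a perfectly Markovian $P'$ for $G'$ with $\log D(P')=O(n^{15})$.

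Combine $v^*$ and all $v^S$ into a single variable $v$. The resulting $P$ is strictly positive and has the same denominator. In the factorization (F1) of $P'$, the factors belonging to the copies and starred nodes of $C$ multiply to a conditional distribution of $C$ given $\mathrm{pa}(C)$. Each of their potentials involves only a complete set of the moral graph of $G_{C\cup\mathrm{pa}(C)}$. Hence $P$ is Markovian for $G$.

Suppose that $\langle a,b|Z\rangle$ is not represented in $G$, and take a superactive route from $a$ to $b$. Copy each section into $C^S$, where $C$ is its component and $S$ consists of the arrows of the route that point into that section. Replace each arrow $p\to v$ of the route by the corresponding $p^{S}\to p^*\to v^{S'}$. Here $p\notin Z$, because its section is not head-to-head.

The new route is superactive with respect to the set $Z'$ of all nodes of $G'$ that belong to variables in $Z$. So a copy of $a$ and a copy of $b$ are dependent given $Z'$ under $P'$. Therefore $P$ violates $\langle a,b|Z\rangle$. $\square$

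## 6. Appendix

### 6.1. Proof of Lemma 4.1

Implied constants depend only on $q$. Choose $0<\zeta\le1/2$ with $(1+\zeta)^4\le1+1/q$.

All coordinates of vectors in $X_1\cdots X_q$ lie in $[1/L,L]$. Hence each coordinate varies on $X_i$ by a factor of at most $L^2$. At the cost of a factor $(2\log L)^{O(1)}$ in cardinality, we may assume that it varies by a factor of at most $1+\zeta$. Fix base points $o_i\in X_i$.

For a pair $i<j$, put $w=\prod_{l\ne i,j}o_l$ and
$$A(x,y)=\sum_sw_sx_sy_s.$$
For $x\in X_i$ and $y\in X_j$ we have $A(x,y)\ge1$, and $L/A(x,y)$ is an integer.

*Step 1. The matrix with entries $1/A(x,y)$ has small rank.*

Write $A(x,y)=A(o_i,y)(1+\tau)$. Then $|\tau|\le1/2$, and $\tau$ is affine in $x$. For every $d\ge 1$,
$$\frac1{A(x,y)}=\frac1{A(o_i,y)}\sum_{e<d}(-\tau)^e+\frac{(-\tau)^d}{A(x,y)}.$$
The first term is a polynomial of degree less than $d$ in $x$, so its matrix has rank at most $d^q$. The second term is at most $2^{-d}$ in absolute value.

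Put $R=2d^q$. In any $R\times R$ submatrix of $(L/A(x,y))$, all singular values are at most $RL$, and at least half of them are at most $RL2^{-d}$. Its determinant is thus an integer of absolute value at most $(R^2L^22^{-d})^{R/2}$. This bound is less than 1 for a suitable $d=O(\log L)$. Hence we can write
$$1/A(x,y)=p(x)\cdot p'(y),$$
with $p(x),p'(y)\in\mathbb C^R$ and $R\le(2\log L)^{O(1)}$. The dot denotes the standard bilinear form.

*Step 2. The matrix $A$ splits into few blocks of rank one.*

Define algebraic subsets of $\mathbb C^q\times\mathbb C^R$ by
$$V=\{(x,p):\ A(x,y)\,(p\cdot p'(y))=1\text{ for all }y\in X_j\},$$
$$W=\{(y,p'):\ A(x,y)\,(p\cdot p')=1\text{ for all }(x,p)\in V\}.$$
They contain the points $(x,p(x))$, $x\in X_i$, and $(y,p'(y))$, $y\in X_j$, respectively. Each defining equation sets a bilinear form equal to 1. So each of $V,W$ is the affine part of a linear section of the Segre variety $\mathbb P^q\times\mathbb P^R$. By (T4), each has at most $\binom{q+R}q$ irreducible components.

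The function $A$ is invertible on $V\times W$, with inverse $p\cdot p'$. By (T3), it factorizes on every product of an irreducible component of $V$ and one of $W$. Thus each of $X_i,X_j$ has a partition into at most $\binom{q+R}q$ classes such that
$$A(x,y)A(x',y')=A(x,y')A(x',y)\tag{6.1}$$
whenever $x,x'$ share a class and $y,y'$ share a class.

*Step 3. Convexity.*

Suppose that every $X_i$ has more than $\binom{q+R}q^{q-1}$ elements. Then every $X_i$ contains distinct $x^{(i)},\tilde x^{(i)}$ that share a class in all its $q-1$ partitions. The vectors $h_i=\ln\tilde x^{(i)}-\ln x^{(i)}$ are nonzero. They lie in the $(q-1)$-dimensional space $E$ of vectors with first coordinate zero.

Put $f(t)=\ln\sum_se^{t_s}$. Its Hessian at $t$ is the quadratic form
$$H_t(h,h)=\min_{\gamma\in\mathbb R}\sum_s\pi_t(s)(h(s)-\gamma)^2,\qquad \pi_t(s)=e^{t_s-f(t)},$$
which is positive definite on $E$. Let $H$ be the Hessian at $\ln(o_1\cdots o_q)$, and let $\|\cdot\|$ be the associated norm on $E$.

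Equation (6.1) says that a mixed second difference of $f$ in the directions $h_i,h_j$ vanishes. Hence $H_t(h_i,h_j)$ has average zero over the corresponding parallelogram. On this parallelogram, each $\pi_t(s)$ is within a factor $(1+\zeta)^4$ of its value at the base point. So the form $H_t-H$ has operator norm at most $1/q$, and
$$|H(h_i,h_j)|\le\|h_i\|\,\|h_j\|/q\qquad(i\ne j).$$
The Gram matrix of the $q$ vectors $h_i/\|h_i\|$ is therefore strictly diagonally dominant. These vectors are then linearly independent, which is impossible in $E$. $\square$

### 6.2. Proof of Lemma 4.2

We first show that a finite family has at least as many subset sums as linearly independent subfamilies. The argument is deletion and contraction; compare the count of forests and score vectors in [13].

Zero vectors can be ignored. Remove a nonzero vector $v$, and let $\Sigma$ be the set of subset sums of the rest. On each line parallel to $v$ that meets $\Sigma$, the set $\Sigma+v$ has a point outside $\Sigma$. Thus
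$$|\Sigma\cup(\Sigma+v)|\ge|\Sigma|+|\Sigma\bmod\mathbb Qv|.$$
By induction, the two terms are at least the numbers of independent subfamilies without $v$ and with $v$, respectively.

If no subspace of dimension less than $r$ contains more than $t/2$ members, there are at least $(t/2)^r$ ordered independent $r$-tuples. They give at least $(t/2)^r/r!\ge(t/2r)^r$ subfamilies. $\square$

### 6.3. Proof of Lemma 4.3

**(a)** Call a product of positive functions of single variables a *term*. We claim that a nonzero linear combination of $T$ terms is nonzero at a uniformly random point with probability at least $q^{-T}$.

Divide by the first term. If the result is constant, the claim is clear. Otherwise, its difference between some two values of some variable is a nonzero combination of at most $T-1$ terms in the other variables. Wherever this difference is nonzero, one of the two values makes the original combination nonzero. The claim follows by induction.

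Now suppose that $F$ depends on $\xi_k$, and choose two values of $\xi_k$ that give different functions of the other variables. After clearing denominators, their difference is a nonzero combination of at most $q^2$ terms. So $\xi_k$ is sensitive at a random point with probability at least $q^{-q^2}$. Averaging proves (a).

**(b)** By changing $\alpha_s$ and $\beta_s$, we may write the factors as $y_k(s)^{\xi_k}$. This extends $F$ continuously to real $\xi$. Suppose that $F$ takes $T$ values on the cube. Multiply the expressions "numerator minus $\tau$ times denominator" over these values $\tau$. The product vanishes on the cube and has the form
$$Q(\xi)=\sum_{i=1}^R\gamma_i\prod_kz_i(k)^{\xi_k},\qquad R\le(T+1)^q,$$
with positive vectors $z_i\in\mathbb R^t$.

Whenever two distinct vectors $z_i$ differ in fewer than $R$ coordinates, delete these coordinates and set the corresponding $\xi_k$ to $0$. Each deletion reduces the number of distinct vectors, so at most $R^2$ coordinates are deleted in total. Suppose that $t>R^2$. Then some coordinates remain, and distinct vectors differ in at least $R$ of them.

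Fix one of the vectors, $z$. For each distinct vector $z'\ne z$, choose a separate coordinate $k(z')$ in which it differs from $z$. The multilinear polynomial
$$\prod_{z'}\big(U_{k(z')}-z'(k(z'))\big)$$
vanishes at every $z'$ and not at $z$. Since $Q$ vanishes on the cube, $\sum_i\gamma_i\,\phi(z_i)=0$ for every multilinear polynomial $\phi$. It follows that the coefficients $\gamma_i$ with $z_i=z$ sum to zero.

Hence $Q$ vanishes for all real values of the remaining variables. Along each remaining coordinate axis, the continuous function $F$ then takes finitely many values, so it is constant. This contradicts sensitivity. Thus $t\le(T+1)^{2q}$.

**(c)** Let $\Gamma$ be the group. Each value $\tau$ of $F$ satisfies an equation
$$\sum_s\alpha_sx_s-\sum_s\beta_s(\tau x_s)=0,\qquad x_s,\ \tau x_s\in\Gamma.$$
Partition its terms into minimal vanishing subsums. Each subsum contains terms of both signs. So for every $s$ there is $\sigma(s)$ such that $\alpha_sx_s$ and $-\beta_{\sigma(s)}\tau x_{\sigma(s)}$ belong to the same subsum.

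Divide that subsum by the latter term and apply (T2). The number of possible subsums is bounded in terms of $q$. Hence all ratios $x_s/(\tau x_{\sigma(s)})$ lie in one set $\Omega$, independent of $\tau$, with $|\Omega|\le c_3^{\rho+1}$ for some $c_3=c_3(q)$.

The map $\sigma$ has a cycle, of some length $e\le q$. The product of the ratios along this cycle is $\tau^{-e}$. Since $\tau>0$, there are at most $q|\Omega|^q$ possibilities for $\tau$. $\square$

## 7. Conclusions

### 7.1. Main results

Let $D_q(G)$ be the minimum of $D(P)$ over strictly positive rational distributions $P$ that are perfectly Markovian for $G$ and have at most $q$ values per variable. Define $D_\infty(G)$ in the same way, with arbitrary finite domains. Let $D_q(n)$ and $D_\infty(n)$ be the maxima over CGs on $n$ nodes.

THEOREM 7.1 (binary domains). *We have $D_2(n)=2^{2^{\Theta(n)}}$. The lower bound is attained, for even $n$, by CGs whose underlying graphs are trees of maximum degree three. For every UG and every DAG on $n$ nodes, $D_2(G)\le2^{O(n^3)}$.*

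PROOF. In a perfectly Markovian distribution, adjacent nodes are marginally dependent. So Consequence 3.1 applies to the comb. Adding isolated nodes cannot decrease $D_q(G)$, because they can be summed out. This gives the lower bound for all large $n$. The upper bounds follow from Lemma 5.1. $\square$

THEOREM 7.2 (bounded and unrestricted domains). *For every fixed $q\ge2$ there is $c_q>0$ such that $\log D_q(n)\ge n^{c_q\log n}$ for all sufficiently large $n$. On the other hand, $\log D_\infty(n)\le n^{O(1)}$.*

PROOF. Apply Consequence 4.1 with the largest $m$ such that $2m^2+m+1\le n$, and add isolated nodes. The second claim is Lemma 5.2. $\square$

### 7.2. Discussion

Theorem 7.1 separates the two completeness results of [19]. To witness *one* dependency, take all parameters in (F3) equal to $2/3$ and rescale the potentials to the values 1 and 2. A component $C$ of $H$ then has at most four normalizers, each an integer not exceeding $2^{2|C|+1}$. So a strictly positive binary table with at most $2^{12n}$ observations suffices. Witnessing *all* dependencies of the comb in one such table requires doubly exponentially many.

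The theorem also limits extensions of Lemma 5.7 of [19]. Suppose that $P$ is a marginal of a normalized product of tables with nonnegative rational entries. Let the tables be written out in $B$ bits in total, with every variable occurring in some table. This covers Markov and Bayesian networks with any number of hidden variables. After denominators are cleared, each configuration has an integer weight of at most $2^B$, and there are at most $2^B$ configurations. Hence $\log D(P)\le2B$. Every such description of a strictly positive binary perfectly Markovian distribution for the comb therefore has length $2^{\Omega(n)}$, however the parameters are chosen. As a CG model, the distribution from Lemma 5.1 for the comb needs only $O(n)$ parameters of $O(n)$ bits each.

Part of the obstruction persists for real parameters, since Lemma 3.2 does not assume rationality. By Cauchy's formula, the matrix $P(b_j=0,\mathbf a)$, with rows indexed by the left sources and columns by the right ones, has rank $2^{\Omega(m)}$. Thus, under the assumptions of that lemma, any hidden variable that makes the two halves of the comb conditionally independent has exponentially many values, although a single line joins the halves.

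### 7.3. Open questions

The comb shows that the factor $2^{k(G)}$ in Lemma 5.1 cannot be replaced by $2^{o(k(G))}$. The best constant in the exponent is unknown, and ours depends on the constant in (T1).

For fixed $q\ge3$, our bounds on $\log D_q(n)$ are $n^{c_q\log n}$ and $2^{O(n)}$. We have not determined whether the doubly exponential behaviour persists.

Finally, both lower bounds use strict positivity. We do not know how much smaller perfectly Markovian tables can be when empty cells are allowed.

## REFERENCES

[1] Beeri, C., Dowd, M., Fagin, R. and Statman, R. On the structure of Armstrong relations for functional dependencies. *J. ACM* **31** (1984) 30–46.

[2] Boege, T. No eleventh conditional Ingleton inequality. arXiv:2204.03971.

[3] Bombieri, E. and Pila, J. The number of integral points on arcs and ovals. *Duke Math. J.* **59** (1989) 337–357.

[4] Breuillard, E. A strong Tits alternative. arXiv:0804.1395.

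[5] Breuillard, E. Heights on $SL_2$ and free subgroups. *Geometry, Rigidity, and Group Actions* (B. Farb, D. Fisher eds.). University of Chicago Press 2011.

[6] Bruinsma, R. and Aeppli, G. One-dimensional Ising model in a random field. *Phys. Rev. Lett.* **50** (1983) 1494–1497.

[7] Chang, M.-C. Some consequences of the polynomial Freiman–Ruzsa conjecture. *C. R. Math. Acad. Sci. Paris* **347** (2009) 583–588.

[8] Evertse, J.-H., Schlickewei, H. P. and Schmidt, W. M. Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* **155** (2002) 807–836.

[9] Frydenberg, M. The chain graph Markov property. *Scand. J. Statist.* **17** (1990) 333–353.

[10] Fulton, W. *Intersection Theory*, 2nd ed. Springer 1998.

[11] Geiger, D. and Pearl, J. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** (1993) 2001–2021.

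[12] Harrison, J., Mudgal, A. and Schmidt, H. Uniform sum-product phenomenon for algebraic groups and Bremner's conjecture. arXiv:2603.06483.

[13] Kleitman, D. J. and Winston, K. J. Forests and score vectors. *Combinatorica* **1** (1981) 49–54.

[14] Koller, D. and Megiddo, N. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* **7** (1994) 260–274.

[15] Matúš, F. Conditional independences among four random variables III: final conclusion. *Combin. Probab. Comput.* **8** (1999) 269–276.

[16] Meek, C. Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence 11*, 411–418. Morgan Kaufmann 1995.

[17] Peña, J. M. Faithfulness in chain graphs: the discrete case. *Int. J. Approx. Reasoning* **50** (2009) 1306–1313.

[18] Rosenlicht, M. Toroidal algebraic groups. *Proc. Amer. Math. Soc.* **12** (1961) 984–988.

[19] Studený, M. and Bouckaert, R. R. On chain graph models for description of conditional independence structures. *Ann. Statist.* **26** (1998) 1434–1495.
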